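\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{rmk*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sd}{\operatorname{sd}}

\title{The Noise Threshold for Time Coupled Diffusion Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Time coupled diffusion maps summarize $m$ measurements of a point cloud through
a product of $m$ diffusion operators. We ask how accurate each measurement has
to be. If all distances carry a relative error $\delta$, we show that the
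critical size of $\delta$ is $m^{-1/4}$. Below this size the product changes by
$\bigo(\delta\sqrt{\log m}+\delta^2\sqrt m)$. This follows from an estimate for
products of reversible Markov operators which holds on every state space, and in
which both terms are sharp. At a sufficiently large multiple of $m^{-1/4}$,
centered noise that is independent from one measurement to the next, and that
only slides the points along a motionless manifold of dimension at least two,
can bring the product uniformly close to any prescribed continuous Markov kernel.
\end{abstract}

\section{Introduction}

Diffusion maps \cite{CL} describe a point cloud through a Markov matrix built
from its pairwise distances. For a cloud that is measured $m$ times, Marshall
and Hirn \cite{MH} build one such matrix from each measurement, or
\emph{frame}, and embed the points using the product
\begin{equation}\label{eq:product}
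P^{(m)}=P_mP_{m-1}\cdots P_1 .
\end{equation}
When the points lie on a smoothly evolving manifold and the bandwidth $\eps$ is
proportional to $1/m$, this product approximates the heat flow of the evolving
metric. One motivation given in \cite{MH} is that many snapshots may reveal
structure which noise conceals in a single one. However, every snapshot also
brings its own error into \eqref{eq:product}. How accurately must each frame be
measured, and what does the method report when that accuracy is not met?

Suppose that every distance in every frame is correct up to a factor
$e^{\pm\delta}$, with no regularity of the errors in space or time. Adding up
the errors of the factors gives a bound of order $m\delta$, which suggests that
one needs $\delta\ll1/m$. We show that the true threshold is $m^{-1/4}$. For
$\delta\le cm^{-1/4}$ the error in the product is at most
\begin{equation}\label{eq:rate}
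C\big(\delta\sqrt{\log 2m}+\delta^2\sqrt m\big).
\end{equation}
The operator estimate behind this bound involves no geometry, and its constant
does not depend on the number of points. If instead $\delta$ is a large multiple
of $m^{-1/4}$, then the product need not retain any information about the data.
For instance, the points of a motionless sphere can be jiggled along the sphere,
by much less than the width of the kernel, so that their time coupled diffusion
map is close to a knot.

The exponent has a simple origin. An error in the distances changes both the
flux along the edges of the graph and the degrees by which that flux is divided.
Each change may average to zero while their product does not, and this leaves a
drift of size $\delta^2$ per step. The displacement $\delta^2m$ overtakes the
diffusive spread $\sqrt m$ when $\delta^4m\approx1$. We prove that nothing worse
can happen on any graph, and that on a manifold every drift can be produced in
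this way.

\subsection{Related works}

The effect of noise on a single diffusion operator is studied by El Karoui and
Wu \cite{EW} and by Landa, Coifman, and Kluger \cite{LCK}. Our question concerns
the accumulation of errors in a long product.

Products of reversible matrices with a common stationary distribution behave
much like powers of one matrix; see Sauerwald and Zanetti \cite{SaZa} and Shimizu
and Shiraga \cite{SS}. In \cite{SZ1,SZ2} Saloff-Coste and Z\'u\~niga allow the
stationary distribution to change. Their merging estimates rest on a stability
hypothesis for the evolving law, which they show can fail even when all the
stationary distributions are nearly uniform.

In \cite{DHZ} Dembo, Huang, and Zheng obtain heat kernel bounds when the degrees
are monotone, or when their logarithms have bounded variation on dyadic time
intervals. For arbitrary perturbations of size $\delta$, the second condition
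covers on the order of $\delta^{-1}$ steps. We know of no earlier estimate for
general perturbations that goes past this scale. Theorem \ref{thm:stable}
reaches $\delta^{-4}$ steps, for the $L^2$ operator norm rather than for
pointwise bounds.

The drift mechanism itself is known. Amir, Benjamini, Gurel-Gurevich, and Kozma
\cite{ABGK} and Huang and Kumagai \cite{HK} construct ballistic walks among
bounded time-dependent conductances, and the example in
\cite[Remark 1.10]{DHZ} has speed quadratic in the size of the perturbation. In
\cite{CS} Chen and Safonov use oscillating coefficients to disprove the Harnack
inequality for parabolic equations with a variable factor in front of the time
derivative. A related physical effect is the stochastic Stokes drift of Jansons
and Lythe \cite{JL}. Our contribution is to show that the quadratic drift is the
worst case on every state space, and to determine what it can do to the
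construction of \cite{MH}.

\subsection{Organization}
Section \ref{sec:setup} defines the operators and compares their kernels.
Section \ref{sec:stable} proves the bound \eqref{eq:rate} and draws its
consequences. Section \ref{sec:critical} treats noise of the critical size.
Section \ref{sec:examples} gives examples, including the sharpness of
\eqref{eq:rate}, and Section \ref{sec:conclusion} concludes. An approximation
lemma is proved in Appendix \ref{app:drift}.

\section{Perturbed diffusion operators}\label{sec:setup}

\subsection{Notation}
Let $(X,\mu)$ be a probability space. A \emph{weight} is a bounded symmetric
function $W\ge0$ on $X\times X$ whose degree $D(x)=\int W(x,y)\,d\mu(y)$ is
bounded away from zero. It defines a Markov operator, an inner product, and a
Dirichlet form:
\begin{gather*}
Pu(x)=\frac1{D(x)}\int W(x,y)u(y)\,d\mu(y),\qquad
\langle u,h\rangle_W=\int uh\,D\,d\mu,\\
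\cE_W(u,h)=\langle(I-P)u,h\rangle_W
=\frac12\iint W(x,y)\big(u(x)-u(y)\big)\big(h(x)-h(y)\big)\,d\mu\,d\mu .
\end{gather*}
We write $\cE_W(u)=\cE_W(u,u)$. Multiplying $W$ by a constant does not change
$P$. We call $W$ \emph{positive} if it is positive semidefinite, that is, if
$\cE_W(u)\le\|u\|_W^2$ for all $u$. Lazy random walks have positive weights.

Let $\dist(W,W')$ be the least $\delta$ such that
\[
e^{-\delta}D\le D'\le e^{\delta}D\quad\text{and}\quad
e^{-\delta}\cE_W\le\cE_{W'}\le e^{\delta}\cE_W .
\]
The second condition is the spectral similarity of Spielman and Teng \cite{ST}.
Both conditions hold if $e^{-\delta}W\le W'\le e^\delta W$ pointwise. By
polarization, they imply
\begin{equation}\label{eq:polar}
|\langle u,h\rangle_{W'}-\langle u,h\rangle_W|\le(e^\delta-1)\|u\|_W\|h\|_W,
\qquad
|(\cE_{W'}-\cE_W)(u,h)|\le(e^\delta-1)\sqrt{\cE_W(u)\cE_W(h)} .
\end{equation}

\subsection{Kernel construction}
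A \emph{frame} is a bounded measurable map $\Phi:X\to\R^d$. Following
\cite{CL,MH}, set
\[
K_\Phi(x,y)=\exp\Big(-\frac{|\Phi(x)-\Phi(y)|^2}{4\eps}\Big),\qquad
q_\Phi(x)=\int K_\Phi(x,y)\,d\mu(y),\qquad
W_\Phi(x,y)=\frac{K_\Phi(x,y)}{q_\Phi(x)q_\Phi(y)} .
\]
The weight $W_\Phi$ is positive. If $X$ consists of $n$ points with the uniform
measure, then its Markov operator $P_\Phi$ is the matrix used in \cite{MH}. We
say that $\Phi$ has \emph{distortion} at most $\delta$ relative to $\Psi$ if
\[
e^{-\delta}|\Psi(x)-\Psi(y)|\le|\Phi(x)-\Phi(y)|\le e^{\delta}|\Psi(x)-\Psi(y)|,
\qquad x,y\in X .
\]

\subsection{The manifold setting}
Let $\M\subset\R^d$ be a closed connected smooth manifold of dimension $k$, with
geodesic distance $\rho$ and normalized volume $\mu$. Fix $T>0$, and put
$\eps=T/m\le1$ and $\tau_i=i\eps$. When $X=\M$ we multiply $K_\Phi$ by
$\eps^{-k/2}$, which does not affect $P_\Phi$. Kernels of operators are taken
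with respect to $\mu$.

This is the large sample limit of the matrix construction. Indeed, fix $m$
continuous frames, let $Q$ be the kernel of the product, and sample
$x_1,\dots,x_n$ independently from $\mu$. By the uniform law of large numbers,
$n$ times the $(j,l)$ entry of the matrix \eqref{eq:product} differs from
$Q(x_j,x_l)$ by $o(1)$, uniformly in $j,l$ and almost surely.

Let $H_t$ denote both $e^{t\Delta}$ and its kernel. We use the Gaussian bounds
\cite{LY}
\begin{equation}\label{eq:gauss}
C^{-1}(1\wedge t)^{-k/2}e^{-C\rho^2/t}\le H_t\le C(1\wedge t)^{-k/2}e^{-\rho^2/(Ct)},
\qquad t>0 .
\end{equation}

\begin{lem}\label{lem:compare}
Let $\Psi:(\M,\rho)\to\R^d$ be $B$-bi-Lipschitz, and let
$G(x,y)=\eps^{-k/2}\exp(-|\Psi(x)-\Psi(y)|^2/8\eps)$. With positive constants
depending only on $\M$ and $B$, the degrees of $W_\Psi$ and $G$ are comparable
to $1$, and
\begin{equation}\label{eq:forms}
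c\,\cE_G(u)\le\langle(I-H_{a\eps})u,u\rangle_{L^2(\mu)}\le C\,\cE_{W_\Psi}(u).
\end{equation}
If $\Phi$ has distortion at most $\delta\le c$ relative to $\Psi$, then
$|W_\Phi-W_\Psi|\le C\delta G$ and $\dist(W_\Phi,W_\Psi)\le C\delta$.
\end{lem}

\begin{proof}
By \eqref{eq:gauss} there are $a\le1\le A$ with
$cH_{a\eps}\le K_\Psi\le G\le CH_{A\eps}$. Hence $q_\Psi$ and the two degrees
are comparable to $1$, and $W_\Psi$ is comparable to $K_\Psi$. The Dirichlet
form of the weight $H_t$ is $\langle(I-H_t)u,u\rangle$. Since
$1-e^{-A\lambda}\le(A/a)(1-e^{-a\lambda})$ for $\lambda\ge0$, the spectral
theorem gives \eqref{eq:forms}. Next, $|e^{-\lambda s}-e^{-s}|\le C\delta e^{-s/2}$
when $s\ge0$ and $|\log\lambda|\le2\delta$. Thus $|K_\Phi-K_\Psi|\le C\delta G$,
so $q_\Phi/q_\Psi=1+\bigo(\delta)$ and $|W_\Phi-W_\Psi|\le C\delta G$. The last
claim now follows from \eqref{eq:forms}.
\end{proof}

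\section{Stability of the product operator}\label{sec:stable}

We first work on an arbitrary space $X$. Unprimed weights describe the true
data, which may evolve, and primed weights describe the measurements.

\begin{thm}\label{thm:stable}
For every $V\ge0$ there are $c,C>0$, depending only on $V$, with the following
property. Let $W_1,\dots,W_m$ be positive weights with
$\sum_{i<m}\dist(W_i,W_{i+1})\le V$, and let $W_1',\dots,W_m'$ be any weights with
\[
\dist(W_i,W_i')\le\delta\le c\,m^{-1/4},\qquad i=1,\dots,m .
\]
Then, in the operator norm of $L^2(D_1\,d\mu)$,
\[
\|P_m'\cdots P_1'-P_m\cdots P_1\|\le C\big(\delta\sqrt{\log2m}+\delta^2\sqrt m\big).
\]
\end{thm}

The proof takes two lemmas. As in \cite[Section 6]{DHZ}, we begin by rescaling:
multiply both $W_i$ and $W_i'$ by $\exp(-\sum_{j<i}\dist(W_j,W_{j+1}))$. The
norms $\|\cdot\|_i$ and forms $\cE_i$ of $W_i$ are then nonincreasing in $i$.
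Moreover, $\|u\|_i$ and $\cE_i(u)^{1/2}$ are within a factor $e^{V}$ of
\[
\|u\|:=\|u\|_1\quad\text{and}\quad[u]:=\cE_1(u)^{1/2}\le\|u\|,
\]
respectively. Primes indicate the inner products and forms of $W_i'$.

For a sequence $(w_i)$ put $\partial w_i=w_i-w_{i-1}$ and
\[
F_i(h)=\langle w_i-P_iw_{i-1},h\rangle_i=\langle\partial w_i,h\rangle_i+\cE_i(w_{i-1},h).
\]
Expanding squares, and using $\cE_i(\partial w_i)\le\|\partial w_i\|_i^2$ in the
first line, gives discrete forms of the two classical parabolic energy estimates:
\begin{align}
\|\partial w_i\|_i^2+\cE_i(w_i)-\cE_i(w_{i-1})&\le2F_i(\partial w_i),\label{eq:E1}\\
\|w_i\|_i^2-\|w_{i-1}\|_i^2+2\cE_i(w_{i-1})&=\|\partial w_i\|_i^2+2F_i(w_{i-1}).\label{eq:E2}
\end{align}

\begin{lem}\label{lem:free}
If $u_0=f$ and $u_i=P_iu_{i-1}$, then
\[
m[u_m]^2+\sum_{i=1}^m\big([u_{i-1}]^2+i\|\partial u_i\|^2\big)\le C\|f\|^2 .
\]
\end{lem}

\begin{proof}
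Here $F_i=0$. Put $e_i=\cE_i(u_{i-1})$ for $i\le m$ and $e_{m+1}=\cE_m(u_m)$. By
\eqref{eq:E1} and monotonicity, $\|\partial u_i\|_i^2\le e_i-e_{i+1}\le e_i$.
Then \eqref{eq:E2} gives $e_i\le\|u_{i-1}\|_i^2-\|u_i\|_i^2$, and so
$\sum_{i\le m}e_i\le\|f\|^2$. Finally,
$me_{m+1}+\sum_{i\le m}i(e_i-e_{i+1})=\sum_{i\le m}e_i$.
\end{proof}

The next lemma is the main step. An error in the degrees acts on $\partial w_i$,
and is amplified by the square root of the number of steps. But $\partial w_i$
obeys a better estimate than $w_i$ does, and this supplies a second factor of
$\delta$.

\begin{lem}\label{lem:forced}
Let $i$ range over $\ell$ consecutive indices starting at $i_0+1$, and suppose
that $\dist(W_i,W_i')\le\delta\le c\,\ell^{-1/4}$ for these indices. Suppose also
that $w_{i_0}=0$ and that, for all $h$,
\begin{equation}\label{eq:forcing}
|\langle w_i-P_i'w_{i-1},h\rangle_i'|\le\alpha_i\|h\|+\beta_i[h].
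\end{equation}
Put $\alpha=(\sum\alpha_i^2)^{1/2}$ and $\beta=(\sum\beta_i^2)^{1/2}$. Then
\[
\max_i\|w_i\|\le C\big(\sqrt\ell\,\alpha+(1+\delta\sqrt\ell)\,\beta\big).
\]
\end{lem}

\begin{proof}
The inner product in \eqref{eq:forcing} equals
$\langle\partial w_i,h\rangle_i'+\cE_i'(w_{i-1},h)$. Hence \eqref{eq:polar} gives
\[
|F_i(h)|\le\big(\alpha_i+C\delta\|\partial w_i\|\big)\|h\|
+\big(\beta_i+C\delta[w_{i-1}]\big)[h].
\]
Define
\[
R=\Big(\sum_i\|\partial w_i\|^2\Big)^{1/2},\qquad
S=\max_i\|w_i\|+\Big(\sum_i[w_{i-1}]^2\Big)^{1/2}.
\]
Sum \eqref{eq:E1} over $i$. By monotonicity the energy differences have a
nonnegative sum. Since $[h]\le\|h\|$, we obtain
$R^2\le C(\alpha+\beta+\delta R+\delta S)R$, and for small $\delta$,
\begin{equation}\label{eq:R}
R\le C(\alpha+\beta+\delta S).
\end{equation}
Now sum \eqref{eq:E2} up to an arbitrary index. Monotonicity and the
Cauchy--Schwarz inequality give
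\[
S^2\le CR^2+C\big(\sqrt\ell\,(\alpha+\delta R)+\beta+\delta S\big)S,
\]
so that $S\le C(R+\sqrt\ell\,(\alpha+\delta R)+\beta+\delta S)$. Substituting
\eqref{eq:R} yields
\[
S\le C\big(\sqrt\ell\,\alpha+(1+\delta\sqrt\ell)\beta\big)+C(\delta+\delta^2\sqrt\ell)\,S .
\]
The last term can be absorbed when $c$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Let $u_i$ be as in Lemma \ref{lem:free}. For $0\le j\le\log_2m$ put
\[
I_j=\{i\le m:2^j\le i<2^{j+1}\},\qquad
s_j^2=\sum_{i\in I_j}\big([u_{i-1}]^2+i\|\partial u_i\|^2\big),
\]
so that $\sum_js_j^2\le C\|f\|^2$. On the block $I_j$, run the primed recursion
$u_i'=P_i'u_{i-1}'$ starting from $u_{2^j-1}$, and let $w=u'-u$. Then
\[
\langle w_i-P_i'w_{i-1},h\rangle_i'=-\langle\partial u_i,h\rangle_i'-\cE_i'(u_{i-1},h).
\]
The right side vanishes when the primes are removed. By \eqref{eq:polar}, the
hypothesis \eqref{eq:forcing} therefore holds with
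$\alpha\le C\delta2^{-j/2}s_j$ and $\beta\le C\delta s_j$. The block has at most
$2^j$ elements, so the value $z_j$ of $w$ at its end satisfies
\[
\|z_j\|\le C(\delta+\delta^22^{j/2})s_j .
\]
By telescoping, $P_m'\cdots P_1'f-u_m$ is the sum over $j$ of the primed product
following $I_j$ applied to $z_j$. Let $N\ge1$ be the largest norm of a product of
consecutive primed operators, the empty product included. The Cauchy--Schwarz
inequality gives
\[
\|P_m'\cdots P_1'-P_m\cdots P_1\|\le CN\big(\delta\sqrt{\log2m}+\delta^2\sqrt m\big).
\]
The same argument applies to every run of consecutive indices, and unprimed
products have norm at most $e^V$. Thus $N\le e^V+C(c+c^2)N$. For small $c$ we
conclude that $N\le2e^V$.
\end{proof}

\begin{rmk*}
We record three complements.
\begin{enumerate}
\item If all $W_i$ are equal and $\delta\le c$, then cutting the product into
stretches of about $(c/\delta)^4$ factors gives
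$\|P_m'\cdots P_1'\|\le2e^{C\delta^4m}$ for every $m$.
\item If $D_i'=D_i$, as for bi-stochastic kernels, then the terms $\delta R$
disappear from the proof of Lemma \ref{lem:forced}. Using a single block, one
finds that the error is at most $C\delta$ for every $m$, provided that
$\delta\le c$.
\item Positivity cannot be dropped. If $P$ swaps two points and
$P'=(1-\delta)P+\delta I$, then the error is $1-(1-2\delta)^m$.
\end{enumerate}
\end{rmk*}

For an evolving manifold, the estimate also holds for the kernels themselves.

\begin{cor}\label{cor:manifold}
Let $\iota_\tau:\M\to\R^d$, $\tau\in[0,T]$, be a smooth family of embeddings.
There are $c,C>0$ such that the following holds for all large $m$. If each frame
$\Phi_i$ has distortion at most $\delta\le cm^{-1/4}$ relative to
$\iota_{\tau_i}$, then the kernels $Q$ and $Q'$ of the exact and the measured
products satisfy
\[
\|Q'-Q\|_{L^2(\M\times\M)}\le C\big(\delta\sqrt{\log2m}+\delta^2\sqrt m\big).
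\]
In particular, the time coupled diffusion distance
$\|Q(x,\cdot)-Q(x',\cdot)\|_{L^2(\mu)}$ obeys the same error bound in root mean
square over $(x,x')$.
\end{cor}

\begin{proof}
Consecutive embeddings have relative distortion $\bigo(\eps)$. By Lemma
\ref{lem:compare}, Theorem \ref{thm:stable} applies with $V$ independent of $m$,
and gives the bound in the operator norm of $L^2(\mu)$ for every run of
consecutive factors. Split the products into halves and write
$Q'-Q=Q_2'(Q_1'-Q_1)+(Q_2'-Q_2)Q_1$. It remains to bound the Hilbert--Schmidt
norm of a half, exact or measured.

Let $\Lambda$ be a large constant, let $B$ be an exact product of
$\ell\ge\Lambda$ consecutive factors, and let $\Pi$ be the spectral projection of
$-\Delta$ onto $[0,\Lambda m/\ell]$. Lemma \ref{lem:free} gives
$[Bf]^2\le C\|f\|^2/\ell$, so \eqref{eq:forms} gives
$\|(I-\Pi)B\|^2\le C/\Lambda\le1/16$. For small $c$, the corresponding measured
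product satisfies $\|(I-\Pi)B'\|\le1/2$.

Cut a half into $N$ nearly equal blocks, where
$1\le N\le N_0=\lfloor m/(4\Lambda)\rfloor$, and multiply each block on the left
by its $I-\Pi$. By Weyl's law this changes the product by an operator of rank at
most $CN^{1+k/2}$, and the new product has norm at most $2^{-N}$. Hence the
singular values of the half satisfy $\sigma_j\le2^{-N}$ for $j>CN^{1+k/2}$. Each
block has kernel at most $C\eps^{-k/2}$, so for $N=N_0$ the new product has
Hilbert--Schmidt norm at most $C2^{-N_0}\eps^{-k/2}\le C$. This bounds the sum of
$\sigma_j^2$ over $j>CN_0^{1+k/2}$. Together these estimates give
$\sum_j\sigma_j^2\le C$.
\end{proof}

For motionless data, the manifold assumption can be removed at the cost of a
logarithm.

\begin{cor}\label{cor:cloud}
Let $\Psi$ be any configuration of $n$ points, and let $\eps>0$ be arbitrary.
Suppose that $\Phi_1,\dots,\Phi_m$ have distortion at most $\delta$ relative to
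$\Psi$, and that $\delta':=\delta\log(2nm)\le cm^{-1/4}$. If $\pi$ is the
stationary distribution of $P_\Psi$, then, with absolute constants,
\[
\|P_{\Phi_m}\cdots P_{\Phi_1}-P_\Psi^m\|_{L^2(\pi)}
\le C\Big(\delta'\sqrt{\log2m}+\delta'^2\sqrt m+\frac1{nm}\Big).
\]
\end{cor}

\begin{proof}
Add $\eta=(2nm)^{-6}$ to each Gaussian kernel before normalizing. The weights
remain positive. The derivative of $\log(e^{-s}+\eta)$ with respect to $\log s$
is at most $1+\log(1/\eta)$ in absolute value. So the new weights are within
distance $C\delta'$ of the new weight of $\Psi$, and Theorem \ref{thm:stable}
applies to them.

With sums in place of integrals, the original kernels satisfy $1\le q\le n$ and
$n^{-2}\le D\le1$. Adding $\eta$ therefore changes each degree by a factor
$1+\bigo(n^2\eta)$, and each transition matrix by $\bigo(n^2\eta)$ in the
$\ell^\infty$ operator norm. The products change by $\bigo(mn^2\eta)$ in that
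norm. Passing to $L^2(\pi)$ costs at most $(\min\pi)^{-1/2}\le n^{3/2}$.
\end{proof}

When there is a spectral gap $\gamma$, the number of frames can be replaced by
$1/\gamma$. Write $\sd f$ for the standard deviation of $f$ under $\pi$.

\begin{cor}\label{cor:gap}
Let $W$ be a positive weight on a finite set, with stationary distribution $\pi$
and spectral gap $\gamma\in(0,1]$. Suppose that
$\dist(W,W_i')\le\delta\le c\gamma^{1/4}$ for all $i$, and put
$\eta=\delta\sqrt{\log(2/\gamma)}+\delta^2/\sqrt\gamma$. Then for every $m$, with
absolute constants,
\[
\|P_m'\cdots P_1'-P^m\|_{L^2(\pi)}\le C\eta,\qquad
\sd(P_m'\cdots P_1'f)\le Ce^{-c\gamma m}\sd f .
\]
Moreover, the stationary distribution $\pi'$ of $P_m'\cdots P_1'$ satisfies
$\|\pi'/\pi-1\|_{L^2(\pi)}\le C\eta$.
\end{cor}

\begin{proof}
Cut the product into blocks $B_1,B_2,\dots$ of length
$\ell=\lceil1/\gamma\rceil$, the last one possibly shorter. The difference $E_j$
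between $B_j$ and the corresponding power of $P$ annihilates constants, so
Theorem \ref{thm:stable} gives $\|E_jf\|\le C\eta\sd f$. For a full block,
$\sd(B_jf)\le(e^{-1}+C\eta)\sd f\le\frac12\sd f$, which proves the second bound.
By telescoping, the first quantity is at most
$\sum_j\|E_jB_{j-1}\cdots B_1\|\le C\eta\sum_j2^{1-j}$. For the last claim, repeat
the sequence $P_1',\dots,P_m'$ periodically and let the number of periods tend to
infinity. This gives $|\pi'(f)-\pi(f)|\le C\eta\|f\|$ for all $f$.
\end{proof}

\section{Noise of the critical size}\label{sec:critical}

Now let the true data be the motionless manifold $\M$. The symbols
$K,q,W,D,P$ and $G$ refer to the inclusion $\M\subset\R^d$, and primes refer to
measured frames. A \emph{continuous Markov kernel} is a continuous function
$\cK\ge0$ on $\M\times\M$ with $\int\cK(x,y)\,d\mu(y)=1$ for all $x$.

\begin{thm}\label{thm:any}
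Suppose that $k\ge2$. Let $\cK$ be a continuous Markov kernel and let $\eta>0$.
There is a constant $\Gamma$ such that for all large $m$ there are independent
random vector fields $\zeta_1,\dots,\zeta_m$ on $\M$ with the following
properties.
\begin{enumerate}
\item The fields $\zeta_i$ and $-\zeta_i$ have the same law, and
$|\zeta_i|\le\Gamma m^{-3/4}$.
\item Each frame $\Phi_i(x)=\exp_x\zeta_i(x)$ is a diffeomorphism of $\M$ with
distortion at most $\Gamma m^{-1/4}$ relative to the inclusion.
\item The kernel $Q_m$ of $P_{\Phi_m}\cdots P_{\Phi_1}$ satisfies
$\sup|Q_m-\cK|<\eta$ with probability tending to $1$ as $m\to\infty$.
\end{enumerate}
\end{thm}

The noise will be a sum of waves with random phases, whose wavelength is
comparable to the width $\sqrt\eps$ of the kernel. Fix finitely many smooth
triples $(\varphi_\nu,\chi_\nu,\xi_\nu)$. Here $\varphi_\nu$ is a function on
$\M$, while the function $\chi_\nu(\tau,x)$ and the vector field
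$\xi_\nu(\tau,x)$ have compact support in $(0,T)\times\M$. Put
$p_\nu=\nabla\varphi_\nu$ and $\kappa_\nu=e^{-|p_\nu|^2}$, and assume that
$\xi_\nu\perp p_\nu$. For the rest of this section $\delta=\eps^{1/4}$, and
constants may depend on the triples. With independent uniform phases
$\theta_{i\nu}\in[0,2\pi)$, define
\begin{equation}\label{eq:noise}
\zeta_i=\delta\sqrt\eps\sum_\nu\big(\chi_\nu(\tau_i)\,p_\nu\cos\Theta_{i\nu}
+\xi_\nu(\tau_i)\sin\Theta_{i\nu}\big),\qquad
\Theta_{i\nu}=\frac{\varphi_\nu}{\sqrt\eps}+\theta_{i\nu}.
\end{equation}
Since $|\zeta_i|\le C\delta\sqrt\eps$ and $|\nabla\zeta_i|\le C\delta$,
properties (1) and (2) hold for large $m$. We will show that this noise creates
the drift
\begin{equation}\label{eq:drift}
\vb=\frac12\sum_\nu\kappa_\nu^2(1-\kappa_\nu)|p_\nu|^2\chi_\nu\,\xi_\nu .
\end{equation}

We use two standard facts about the exact operator. First,
$Pv=v+\eps\Delta v+\bigo(\eps^2)$ for smooth $v$ \cite{CL}. Second, for some
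$A\ge1$,
\begin{equation}\label{eq:PH}
|P(x,y)-H_\eps(x,y)|\le C\eps H_{A\eps}(x,y).
\end{equation}
To see \eqref{eq:PH}, note that $q$ is constant up to a factor $1+\bigo(\eps)$.
Near the diagonal we have $|x-y|^2=\rho^2+\bigo(\rho^4)$, and $H_\eps$ is the
normalized Gaussian in $\rho$ times $1+\bigo(\rho^2+\eps)$ \cite{Ros}. Away from
the diagonal both kernels are $\bigo(e^{-c/\eps})$. In either region the lower
bound in \eqref{eq:gauss} gives \eqref{eq:PH} once $A$ is large.

\begin{lem}\label{lem:step}
Let $P_i'=P_{\Phi_i}$. Uniformly for $v$ in a bounded subset of $C^\infty(\M)$,
\[
P_i'v=v+\eps\big(\Delta v+\langle\vb(\tau_i),\nabla v\rangle\big)+Y_i+J_i+\bigo(\delta\eps).
\]
Here $Y_i$ depends only on the phases of frame $i$, has mean zero, and satisfies
$|Y_i|\le C\delta\sqrt\eps$. The function $J_i$ is deterministic, and satisfies
$|J_i|\le C\eps$ and $|\langle J_i,h\rangle_W|\le C\eps\,\cE_W(h)^{1/2}$ for all $h$.
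\end{lem}

\begin{proof}
We drop the index $i$, and use $\delta^2\sqrt\eps=\eps$ throughout. Define the
errors in the degree and in the flux by
\[
r=\frac{D'}D-1,\qquad
g(x)=\frac1{D(x)}\int(W'-W)(x,y)\big(v(y)-v(x)\big)\,d\mu(y).
\]
By Lemma \ref{lem:compare}, $r=\bigo(\delta)$ and $g=\bigo(\delta\sqrt\eps)$.
Hence
\[
P'v-v=\frac{Pv-v+g}{1+r}=\eps\Delta v+g-rg+\bigo(\delta\eps).
\]
Set $Y=g-rg-\EE(g-rg)$ and $J=\EE g$. It remains to estimate $J$ and to compute
$\EE(rg)$.

The map $x\mapsto\Phi(x)-x-\zeta(x)$ has Lipschitz constant $\bigo(\eps)$.
Therefore
\[
K'=K(1+k_1)+\bigo(\delta^2G),\qquad
k_1(x,y)=-\frac{\langle y-x,\zeta(y)-\zeta(x)\rangle}{2\eps}.
\]
With $q_1(x)=q(x)^{-1}\int Kk_1\,d\mu(y)$, it follows that
\begin{equation}\label{eq:W1}
W'=W(1+w_1)+\bigo(\delta^2G),\qquad w_1(x,y)=k_1(x,y)-q_1(x)-q_1(y).
\end{equation}
Since $w_1$ is linear in $\zeta$, the symmetric kernel $\EE W'-W$ is
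$\bigo(\delta^2G)$. This gives $|J|\le C\delta^2\sqrt\eps=C\eps$. By symmetry and
\eqref{eq:forms}, it also gives
\[
|\langle J,h\rangle_W|\le C\delta^2\cE_G(v)^{1/2}\cE_G(h)^{1/2}\le C\eps\,\cE_W(h)^{1/2}.
\]

To compute the terms linear in $\zeta$, consider a single wave. It is the real
part of $\delta\sqrt\eps\,\omega e^{\ii\Theta}$, where $\omega=\chi p-\ii\xi$. We
extend the inner product bilinearly and take real parts at the end. Substitute
$y=\exp_x(\sqrt\eps z)$. Against functions of polynomial growth in $z$, both
$P(x,y)\,d\mu(y)$ and $q(x)^{-1}K(x,y)\,d\mu(y)$ agree up to $\bigo(\eps)$ with
the law $N(0,2I)$ on $T_x\M$. For this law,
\[
\EE_ze^{\ii\langle p,z\rangle}=\kappa,\qquad
\EE_z\,z\,e^{\ii\langle p,z\rangle}=2\ii\kappa p,\qquad
\EE_z\,zz^T e^{\ii\langle p,z\rangle}=\kappa(2I-4pp^T).
\]
Taylor expansion gives the following, with coefficients evaluated at $x$ and with
errors bounded by $\delta\sqrt\eps$ times a polynomial in $|z|$:
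\begin{align*}
k_1&\simeq-\tfrac12\delta\langle z,\omega\rangle\big(e^{\ii\langle p,z\rangle}-1\big)e^{\ii\Theta},
\qquad q_1(x)\simeq-\ii\delta\kappa\langle p,\omega\rangle e^{\ii\Theta},\\
w_1&\simeq\delta\Big(-\tfrac12\langle z,\omega\rangle\big(e^{\ii\langle p,z\rangle}-1\big)
+\ii\kappa\langle p,\omega\rangle\big(1+e^{\ii\langle p,z\rangle}\big)\Big)e^{\ii\Theta}.
\end{align*}
Consequently
\begin{align*}
\EE_zw_1&\simeq\ii\delta\kappa^2\langle p,\omega\rangle e^{\ii\Theta},\\
\EE_z\big(w_1\langle z,\nabla v\rangle\big)&\simeq
\delta(1-\kappa)\big(\langle\omega,\nabla v\rangle
+2\kappa\langle p,\omega\rangle\langle p,\nabla v\rangle\big)e^{\ii\Theta}.
\end{align*}
Now use $\langle p,\omega\rangle=\chi|p|^2$, take real parts, and sum over the
waves. By \eqref{eq:W1},
\begin{align*}
r&=-\delta\sum_\nu\kappa_\nu^2\chi_\nu|p_\nu|^2\sin\Theta_\nu+\bigo(\delta^2),\\
g&=\delta\sqrt\eps\sum_\nu(1-\kappa_\nu)\Big(\langle\xi_\nu,\nabla v\rangle\sin\Theta_\nu
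+\chi_\nu(1+2\kappa_\nu|p_\nu|^2)\langle p_\nu,\nabla v\rangle\cos\Theta_\nu\Big)
+\bigo(\delta^2\sqrt\eps).
\end{align*}
The phases are independent and uniform, so
$-\EE(rg)=\eps\langle\vb,\nabla v\rangle+\bigo(\delta\eps)$.
\end{proof}

Let $Z_{\vb}(x,y)$ be the kernel of the solution operator, from time $0$ to time
$T$, of
\begin{equation}\label{eq:dd}
\partial_\tau v=\Delta v+\langle\vb(\tau),\nabla v\rangle .
\end{equation}

\begin{lem}\label{lem:limit}
For the noise \eqref{eq:noise}, $\sup|Q_m-Z_{\vb}|\to0$ in probability as
$m\to\infty$.
\end{lem}

\begin{proof}
First let $v$ be a smooth solution of \eqref{eq:dd} on an interval containing
$[\tau_a,\tau_b]$. By Lemma \ref{lem:step} and telescoping,
\[
P_b'\cdots P_{a+1}'v(\tau_a)-v(\tau_b)
=\sum_{i=a+1}^bP_b'\cdots P_{i+1}'\big(Y_i+J_i+\bigo(\delta\eps)\big).
\]
Markov operators contract the supremum norm, so the error terms contribute
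$\bigo(\delta)$. The term containing $Y_i$ has mean zero given the frames after
$i$. At each point of $\M$ these terms are therefore orthogonal, and their sum
has variance at most $Cm\delta^2\eps\le C\delta^2$.

The terms containing $J_i$ add up to $w_b$, where $w_a=0$ and
$w_i=P_i'w_{i-1}+J_i$. We apply Section \ref{sec:stable} with all $W_i=W$. Since
$\langle J_i,h\rangle_i'=\langle J_i,h\rangle_W+\langle rJ_i,h\rangle_W$, the
hypothesis \eqref{eq:forcing} holds with $\alpha_i=C\delta\eps$ and
$\beta_i=C\eps$. We have $\dist(W,W_i')\le C\delta$ and $\delta^4m=T$, so the
indices split into a bounded number of stretches to which Theorem
\ref{thm:stable} and Lemma \ref{lem:forced} apply. The forcing on one stretch
produces at its end a function of norm at most
\[
C\big(\sqrt m\,\delta\sqrt\eps+(1+\delta\sqrt m)\sqrt\eps\big)\le C\delta,
\]
and each later stretch multiplies the norm by at most $2$. We conclude that
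\begin{equation}\label{eq:strong}
\EE\,\|P_b'\cdots P_{a+1}'v(\tau_a)-v(\tau_b)\|_{L^2(\mu)}^2\le C_v\,\delta^2 .
\end{equation}

We now pass to kernels. Expand $P^N=(H_\eps+(P-H_\eps))^N$ and use
\eqref{eq:PH}. For $N\eps\le T$, this bounds $|P^N-H_{N\eps}|$ by a positive
combination of heat kernels at times at least $N\eps$, with total weight
$(1+C\eps)^N-1\le CN\eps$. Hence $P^N-H_{N\eps}$ has norm at most $CN\eps$ on
$L^1$ and on $L^\infty$, and the kernel of $P^N$ is bounded when $N\eps$ is
bounded below.

Choose $s_0>0$ so that the noise vanishes within time $s_0$ of $0$ and of $T$.
Fix $0<s<s_0/3$, put $N=\lfloor s/\eps\rfloor$, and write $Q_m=P^N\widetilde QP^N$.
The product $\widetilde Q$ begins with at least $s_0/(2\eps)$ exact factors, so
its kernel is bounded independently of $s$ and $m$. It follows that
\[
\sup|Q_m-H_{N\eps}\widetilde QH_{N\eps}|\le Cs .
\]
For fixed $s$, the kernels $H_{N\eps}\widetilde QH_{N\eps}$ are uniformly
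Lipschitz, because $\widetilde Q$ is Markov. Apply \eqref{eq:strong} with $a=N$
and $b=m-N$ to the fundamental solution of \eqref{eq:dd} with pole $y$, which
equals $H_\tau(\cdot,y)$ for $\tau\le s_0$. This shows that these kernels
converge to $Z_{\vb}(x,y)$ in probability at each $(x,y)$, and hence uniformly.
Finally, let $s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
By Lemma \ref{lem:dense} in the appendix, there is a smooth vector field $\vb$
with compact support in $(0,T)\times\M$ such that $\sup|Z_{\vb}-\cK|<\eta/2$.
Using a partition of unity, write $\vb=\sum_\nu\vb_\nu$, where each $\vb_\nu$ is
supported in a chart and is a multiple of one coordinate vector field. Since
$k\ge2$, we can choose $\varphi_\nu$ to agree with a different coordinate near the
support of $\vb_\nu$. On that support, $p_\nu\ne0$ and $p_\nu\perp\vb_\nu$. Take
$\chi_\nu=1$ there, and put
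\[
\xi_\nu=\frac{2\,\vb_\nu}{\kappa_\nu^2(1-\kappa_\nu)|p_\nu|^2}.
\]
Then \eqref{eq:drift} holds, and Lemma \ref{lem:limit} gives property (3).
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Prescribed embeddings}
Let $k\ge2$ and let $F:\M\to\R^l$ be continuous with mean zero. Choose smooth
orthonormal functions $e_1,\dots,e_l$ of mean zero. For small $\lambda>0$,
\[
\cK(x,y)=1+\lambda\sum_{j=1}^lF_j(x)e_j(y)
\]
is a strictly positive bi-stochastic kernel with diffusion distance
$\lambda|F(x)-F(x')|$. By Doeblin's argument, the stationary density of a
strictly positive kernel depends continuously on the kernel in the supremum norm.
Theorem \ref{thm:any} therefore makes the time coupled diffusion distance
uniformly as close as we wish to $\lambda|F(x)-F(x')|$, with or without the
weighting by the stationary distribution used in \cite{MH}. Thus, up to scale,
the embedding can approximate any continuous image of $\M$. A sphere can be made
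to look like a knot or a torus, although every frame is exactly that sphere.

Similarly, taking $\cK(x,y)=\varpi(y)$ brings the stationary density of the
product close to any continuous positive density $\varpi$, although every factor
has stationary density $1+\bigo(m^{-1/4})$. Since $P$ has spectral gap comparable
to $\eps$, this also shows that the exponent $1/4$ in Corollary \ref{cor:gap} is
sharp, by passing to large samples.

\subsection{Sharpness of the quadratic term}
Let $\Delta f=-\lambda f$ with $\lambda>0$, and realize the drift
$\vb=\chi(\tau)\nabla f$, where $\chi\ge0$ is a nonzero bump function.
Multiplying the noise by $\sigma$ gives distortion at most $C\sigma m^{-1/4}$ and
drift $\sigma^2\vb$. The limiting solution with initial value $f$ satisfies
\[
\int v(T)\,d\mu=\sigma^2\int_0^T\chi(\tau)e^{-\lambda\tau}\,d\tau
\int|\nabla f|^2\,d\mu+\bigo(\sigma^4),
\]
whereas this mean is zero without noise. For small fixed $\sigma$ and large $m$,
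the operator error is thus at least $c\sigma^2$ with high probability. This
matches the term $\delta^2\sqrt m$ in Theorem \ref{thm:stable} and Corollary
\ref{cor:manifold}.

\subsection{Sharpness of the linear term}
Let $X=\{\pm1\}^L$ with the uniform measure $\pi$ and coordinates
$x_0,\dots,x_{L-1}$, and let $m=2^L-1$. Let $E_j$ average over $x_j$, and put
\[
\lambda_j=2^{-j-2},\qquad A=\sum_j\lambda_j(I-E_j),\qquad P=I-A,\qquad
P_i'=I-(1+\delta x_j)A\quad(i\in I_j).
\]
The weight of $P$ is positive. The operator $P_i'$ comes from a weight with the
same Dirichlet form and with degree $(1+\delta x_j)^{-1}$, so for small $\delta$
the two weights are within distance $2\delta$. For the unit vector
$f=L^{-1/2}\sum_jx_j$,
\[
-\frac{d}{d\delta}\Big|_{\delta=0}\pi(P_m'\cdots P_1'f)
=L^{-1/2}\sum_j\sum_{i\in I_j}\lambda_j(1-\lambda_j)^{i-1}\ge\frac{\sqrt L}8 .
\]
Hence the factor $\sqrt{\log2m}$ in Theorem \ref{thm:stable} cannot be reduced.

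\section{Conclusion}\label{sec:conclusion}

A time coupled diffusion operator built from $m$ frames tolerates relative errors
of size $o(m^{-1/4})$, however they are arranged. It does not tolerate errors
that are a large multiple of $m^{-1/4}$, even if they are centered and
independent in time. The instability comes from fluctuations of the degrees, and
it disappears when the degrees are held fixed.

Two limitations remain. Our stability estimates are in $L^2$, and we have not
proved pointwise versions of them. Also, the noise in Theorem \ref{thm:any} is
correlated in space and is designed for its target. Noise that is independent
from point to point may have a different threshold.

\appendix

\section{Markov kernels from drifts}\label{app:drift}

The following lemma combines a large drift limit with the approximation of
transport plans by diffeomorphisms, in the spirit of Brenier and Gangbo \cite{BG}.

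\begin{lem}\label{lem:dense}
If $k\ge2$, then every continuous Markov kernel $\cK$ is a uniform limit of
kernels $Z_{\vb}$, with $\vb$ smooth and compactly supported in $(0,T)\times\M$.
\end{lem}

\begin{proof}
Fix $s$ so small that $H_s\cK H_s$ is uniformly close to $\cK$. If $\vb$ is
supported in $(s,T-s)\times\M$, then
\[
Z_{\vb}(x,y)=\iint H_s(x,x')H_s(y',y)\,d\gamma(x',y').
\]
Here $\gamma$ is the joint law of the endpoints of the diffusion with generator
$\Delta+\vb(T-s-t)$ at time $t$, started from $\mu$ and run for time $T-2s$. The
integrands form a compact subset of $C(\M\times\M)$. It thus suffices to
approximate $\gamma_0=\cK\,d\mu\,d\mu$ weakly by such laws. We may use drifts that
are piecewise smooth in time, since by Girsanov's theorem the law changes little
when they are smoothed and cut off near the endpoints.

Partition $\M$ into small cells. Fill each cell, up to small measure, with
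finitely many tiny disjoint closed balls, and allot these balls to target cells
in nearly the proportions given by $\gamma_0$. This produces balls $B_j$ with
centers $x_j$, and distinct points $y_j$, such that
$\sum_j\mu(B_j)\delta_{(x_j,y_j)}$ is as close to $\gamma_0$ as we wish. Let
$\varrho$ be so small that the balls $B(y_j,2\varrho)$ are embedded and disjoint.
We will steer each $B_j$ into $B(y_j,\varrho)$ with probability close to one.

Since $\M$ is connected and $k\ge2$, some isotopy carries every $x_j$ to $y_j$.
Precede it by a sufficiently strong radial contraction of the balls. This gives a
vector field $\mathbf{a}(t)$, $0\le t\le1$, whose flow maps each $B_j$ into
$B(y_j,\varrho/4)$. Use the drift $R\,\mathbf{a}(Rt)$ for $t\le1/R$. After
rescaling time, the noise has variance of order $1/R$. So as $R\to\infty$, a path
started in $B_j$ lies in $B(y_j,\varrho/2)$ at time $1/R$ with probability
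tending to one.

For the remaining time use the drift $-R\nabla U$, where $U$ is smooth and equals
$\rho(\cdot,y_j)^2$ on each $B(y_j,\varrho)$. On these balls $|\nabla U|^2=4U$,
and hence
\[
(\Delta-R\nabla U\cdot\nabla)\,e^{RU/2}=R\big(\tfrac12\Delta U-RU\big)e^{RU/2}\le CR .
\]
By Dynkin's formula, a path started in $B(y_j,\varrho/2)$ leaves $B(y_j,\varrho)$
within time $T$ with probability at most
$(e^{R\varrho^2/8}+CRT)\,e^{-R\varrho^2/2}$. This tends to zero as $R\to\infty$,
which completes the proof.
\end{proof}

\end{document}
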